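# Delay-induced spectral instabilities of neural-field pulses and fronts in arbitrary dimension: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission delays can destabilize the stationary patterns of a neural field. Faye and Touboul studied this effect for a Heaviside firing rate and a difference-of-Gaussians connectivity, with a separate computation for each pattern and each type of delay. We give a short, self-contained proof of their linear stability results. It covers radial pulses and single-crossing planar fronts in every dimension, and three-crossing fronts on the line, when the threshold is crossed transversally. One polynomial identity gives all the eigenvalues of a pulse and corrects their formula for asymmetric modes. One explicit formula gives all the curves of purely imaginary eigenvalues, for constant and propagation delays alike. We also prove that breathing and sloshing instabilities occur in every dimension, and transverse instabilities of fronts in every dimension above one. The results are spectral: we do not construct periodic solutions of the nonlinear equation.

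**Key words.** Neural fields, delays, linear stability, Hopf curves, breathers, sloshers.

**AMS subject classifications.** 92C20, 35R09, 34K20.

## 1. Introduction

Cortical activity is often organized into localized regions of high firing, or into extended active regions with a sharp edge. The signals that maintain these patterns arrive late, since synapses take time to respond and axons conduct at finite speed. It is natural to ask when this lag makes a steady pattern oscillate.

Neural field equations [1, 15] are a standard setting for this question (see the review [2]). For a Heaviside firing rate, Amari [1] observed that stability is decided at the points where the activity crosses threshold. This idea led to Evans functions [3], to the angular Fourier analysis of planar pulses [7, 10], and to interface dynamics [4]. Breathing pulses were obtained from adaptation in [7] and from differences of timing between pathways in [9]. Recent work treats delayed interfaces on a ring [11, 12].

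Faye and Touboul [6] considered pulses and fronts in $\mathbb R^d$ with both types of delay. Their paper has no formally stated theorem. Its main analytical result consists of the characteristic equations of these states, the associated modes, and the Hopf curves, meaning the parameter values with nonzero imaginary eigenvalues. The periodic solutions themselves are exhibited there by simulation. We state this analytical result as Theorem 2.1 and prove it without using any result of [6]. The proof is shorter for three reasons.

- *Pulses in all dimensions $d\ge2$ follow from one identity.* The plane-wave argument of [6] for asymmetric modes is incorrect (Remark 3.2). The standard repair uses the completeness of spherical harmonics and the Funk–Hecke formula [5]; see [14] for spherical harmonics in delayed fields. We need neither tool, and no special functions.
- *Finite speed is not a separate case.* In [6] the Hopf condition is solved anew for each pattern and mode, and at finite speed it leads to implicit systems, treated on the line. We solve it once, explicitly, for all dimensions and speeds.
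- *Three-crossing fronts need no $3\times3$ determinant.* Parity splits the problem. Without input or propagation delay, the even part is the identity plus a matrix of rank at most one.

Several ideas are borrowed. The restriction to the threshold set is Amari's. The explicit parametrization of Hopf curves in the plane of the two delays is due to Veltz [13], in a different neural field setting. The scalar stability criterion is a case of Hayes's theorem [8]. The statement of Lemma 3.1 follows from the Funk–Hecke theory, and the use of isotropic vectors to produce harmonics is classical. We prove each of these facts in the form needed.

Section 2 presents the model, states the theorem and proves the parts common to all patterns. Pulses are treated in section 3 and fronts in section 4.

## 2. The Delayed Neural Field and Its Linearization

We consider, for $x\in\mathbb R^d$,

$$
\partial_tu(x,t)=-u(x,t)+\int_{\mathbb R^d}J_d(\|x-y\|)\,f\Big(u\big(y,t-\tau_D-\tfrac{\|x-y\|}{c}\big)\Big)\,dy+I(x). \tag{2.1}
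$$

Here $f=\mathbf 1_{(\theta,\infty)}$, the constant delay is $\tau_D\ge0$, and the speed is $c\in(0,\infty]$. The connectivity is

$$
J_d(r)=\frac{w_e}{(\sigma_e\sqrt\pi)^d}e^{-r^2/\sigma_e^2}-\frac{w_i}{(\sigma_i\sqrt\pi)^d}e^{-r^2/\sigma_i^2}.
$$

We write $x=(x_1,\tilde x)$ and take $I_0\ge0$. As in [6], we study three kinds of stationary solution $U$, classified by their active set $\{U>\theta\}$.

- A *pulse* $U=U(\|x\|)$ is active on the ball $B_a$ of radius $a$. Its input is $I(r)=I_0e^{-r^2/\sigma^2}$.
- A *single-crossing front* $U=V(x_1)$, for instance a monotone one, is active on $\{x_1<0\}$. Its input is $I(x_1)=I_0/(1+e^{sx_1})$, with $s>0$.
- A *three-crossing front* $U=V(x)$, with $d=1$ and the same input, is active on $(-\infty,-a)\cup(0,a)$.

Let $\Sigma$ be the boundary of the active set. We assume throughout that

**(H)** $\nabla U\neq0$ on $\Sigma$, and $|U-\theta|$ has a positive lower bound on $\{\operatorname{dist}(x,\Sigma)\ge\delta\}$ for each $\delta>0$.

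We put $dm=dS/\|\nabla U\|$ on $\Sigma$, where $dS$ is surface measure (counting measure if $d=1$).

To linearize, let $g$ be bounded and continuous. By (H), $f(U+\varepsilon g)-f(U)$ vanishes outside a layer of width $O(\varepsilon)$ around $\Sigma$. In this layer write $y=\xi+\varepsilon\rho\nu$, with $\xi\in\Sigma$ and $\nu$ the outer unit normal. Then $\rho$ is bounded, $dy=\varepsilon(1+o(1))\,d\rho\,dS(\xi)$, and

$$
U(y)+\varepsilon g(y)-\theta=\varepsilon\big(g(\xi)-\rho\|\nabla U(\xi)\|+o(1)\big).
$$

As $\varepsilon\downarrow0$, the difference therefore tends almost everywhere to $\mathbf 1_{\rho<g(\xi)/\|\nabla U(\xi)\|}-\mathbf 1_{\rho<0}$, whose integral in $\rho$ is $g(\xi)/\|\nabla U(\xi)\|$. Taking for $g$ the delayed perturbation and using dominated convergence, we obtain the linearized equation

$$
\partial_t\varphi(x,t)=-\varphi(x,t)+\int_\Sigma J_d(\|x-y\|)\,\varphi\big(y,t-\tau_D-\tfrac{\|x-y\|}{c}\big)\,dm(y). \tag{2.2}
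$$

We call $\lambda$ an *eigenvalue* if (2.2) has a solution $e^{\lambda t}p(x)$ with $p\ne0$ bounded and continuous, and we call $p$ a *mode*. The state is *stable* if no eigenvalue has positive real part. The value $-1$ is always an eigenvalue, since any $p$ vanishing on $\Sigma$ is a mode for it.

For $z\in\mathbb C$ and $q$ bounded and continuous on $\Sigma$, define

$$
K_zq(x)=\int_\Sigma J_d(\|x-y\|)\,e^{-z\|x-y\|}\,q(y)\,dm(y),\qquad x\in\mathbb R^d.
$$

This function is bounded and continuous, and it decays away from $\Sigma$. The eigenvalues of the operator $q\mapsto (K_zq)|_\Sigma$ will be called the *gains at $z$*.

**Theorem 2.1.** *Let $U$ be one of the three states above, satisfying* (H).

**(i) Spectrum.** *A number $\lambda\ne-1$ is an eigenvalue if and only if*

$$
(1+\lambda)e^{\lambda\tau_D}=\Phi\quad\text{for some gain }\Phi\text{ at }z=\lambda/c. \tag{2.3}
$$

*Its modes are the functions $K_{\lambda/c}\,q$, with $q$ an eigenfunction for $\Phi$.*

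**(ii) Gains.** *The gains of a pulse are exactly*

$$
\Phi_n(z)=\frac{a^{d-1}}{|U'(a)|}\int_{\mathbb S^{d-1}}J_d(a\|e_1-\psi\|)\,e^{-za\|e_1-\psi\|}\,(\psi_1+i\psi_2)^n\,d\psi,\qquad n=0,1,2,\dots, \tag{2.4}
$$

*and $(y_1+iy_2)^n$ is an eigenfunction for $\Phi_n$. If $d=1$, second coordinates are read as $0$ and $n\in\{0,1\}$.*

*The gains of a single-crossing front are exactly*

$$
\Psi_\ell(z)=\frac1{|V'(0)|}\int_{\mathbb R^{d-1}}J_d(\|\tilde y\|)\,e^{-z\|\tilde y\|}e^{-i\ell\cdot\tilde y}\,d\tilde y,\qquad \ell\in\mathbb R^{d-1}, \tag{2.5}
$$

*and $e^{i\ell\cdot\tilde y}$ is an eigenfunction for $\Psi_\ell$.*

*For a three-crossing front, put $j_r=J_1(r)e^{-zr}$, $\gamma_1=1/|V'(a)|$ and $\gamma_2=1/|V'(0)|$. The gains are $\gamma_1(j_0-j_{2a})$, with an odd eigenfunction, and the eigenvalues of*

$$
M(z)=\begin{pmatrix}\gamma_1(j_0+j_{2a})&\gamma_2j_a\\ 2\gamma_1j_a&\gamma_2j_0\end{pmatrix}, \tag{2.6}
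$$

*with even eigenfunctions. In all three cases the gains at $z=0$ are real.*

**(iii) Hopf curves.** *For $\omega>0$, the numbers $\pm i\omega$ are eigenvalues if and only if there are $k\ge0$ and a gain $\Phi$ at $z=ik$, with $|\Phi|>1$, such that*

$$
\omega=\sqrt{|\Phi|^2-1},\qquad \frac1c=\frac k\omega,\qquad \tau_D\equiv\frac{\arg\Phi-\arccos(1/|\Phi|)}{\omega}\pmod{\frac{2\pi}{\omega}}. \tag{2.7}
$$

*The case $c=\infty$ is $k=0$.*

**(iv) Constant delays.** *Let $c=\infty$. A gain $\Phi$ at $0$ produces an eigenvalue with positive real part if and only if either $\Phi>1$, or*

$$
\Phi<-1\quad\text{and}\quad\tau_D>\tau_*(\Phi):=\frac{\pi-\arccos(1/|\Phi|)}{\sqrt{\Phi^2-1}}. \tag{2.8}
$$

**(v) Occurrence.** *Let $c=\infty$. For each $d\ge1$ there are parameters for which a pulse is stable at $\tau_D=0$ and, for large $\tau_D$, is unstable along both the modes $n=0$ and $n=1$. For each $d\ge2$ there are parameters for which a monotone front without input is stable at $\tau_D=0$ and, for large $\tau_D$, is unstable along a mode $\ell\neq0$. For $d=1$ such a front is stable for all $\tau_D$, and also for all $c$.*

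Parts (i), (iii) and (iv) do not depend on the pattern, and we prove them now. Parts (ii) and (v) are proved in sections 3 and 4.

*Proof of (i).* For $\varphi=e^{\lambda t}p$, equation (2.2) reads

$$
(1+\lambda)e^{\lambda\tau_D}\,p=K_{\lambda/c}(p|_\Sigma).
$$

If $\lambda\ne-1$ and $p\neq0$, this forces $p|_\Sigma\ne0$, and restriction to $\Sigma$ gives (2.3). Conversely, if (2.3) holds with eigenfunction $q$, then $p=\Phi^{-1}K_{\lambda/c}\,q$ extends $q$ and solves the equation. ∎

*Proof of (iii).* Equation (2.2) is real, so it suffices to consider $\lambda=i\omega$. With $k=\omega/c$, relation (2.3) says that $(1+i\omega)e^{i\omega\tau_D}$ is a gain at $ik$. This number has modulus $\sqrt{1+\omega^2}$ and argument $\omega\tau_D+\arccos(1/\sqrt{1+\omega^2})$, which gives (2.7). ∎

*Proof of (iv).* Let $D(\lambda)=(1+\lambda)e^{\lambda\tau_D}$; we must solve $D(\lambda)=\Phi$ with $\Phi$ real. If $\operatorname{Re}\lambda>0$, then $|D(\lambda)|>1$, so there is no such root when $|\Phi|\le1$. If $\Phi>1$, there is a positive root, since $D(0)=1$ and $D(+\infty)=+\infty$.

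Let $\Phi<-1$ and $\omega=\sqrt{\Phi^2-1}$. For $\alpha,\beta\ge0$, an argument of $D(\alpha+i\beta)$ is

$$
A(\alpha,\beta)=\beta\tau_D+\arctan\frac{\beta}{1+\alpha}\ge0,
$$

and $\tau_D>\tau_*(\Phi)$ means $A(0,\omega)>\pi$.

Suppose $\alpha+i\beta$ is a root with $\alpha>0$. By conjugation we may take $\beta\ge0$. Comparing moduli gives $\beta<\omega$, and comparing arguments then gives $\pi\le A(\alpha,\beta)<A(0,\omega)$.

Conversely, suppose $A(0,\omega)>\pi$. Then $\tau_D>0$, so $A(\alpha,\cdot)$ increases strictly from $0$ to $\infty$. The equation $A=\pi$ therefore defines a continuous curve $\beta(\alpha)$, $\alpha\ge0$, with $\beta(0)<\omega$. Along it $D$ is real and negative, starts above $\Phi$, and tends to $-\infty$. Hence $D=\Phi$ at some $\alpha>0$. ∎

## 3. Pulses: Existence, Spectrum, Breathing and Sloshing Modes

### 3.1. Existence of pulses

A pulse of radius $a$ must be

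$$
U(x)=\int_{B_a}J_d(\|x-y\|)\,dy+I(\|x\|). \tag{3.1}
$$

This function is a pulse exactly when its active set is $B_a$. In particular $U(a)=\theta$, which determines $I_0$ from $a$. The divergence theorem gives the slope at threshold:

$$
|U'(a)|=-U'(a)=a^{d-1}\int_{\mathbb S^{d-1}}J_d(a\|e_1-\psi\|)\,\psi_1\,d\psi-I'(a). \tag{3.2}
$$

### 3.2. Linear stability

#### 3.2.1. Pulses on the line

For $d=1$ the set $\Sigma$ is $\{\pm a\}$. The even and odd functions on it are eigenfunctions, with gains

$$
\Phi_0(z)=\frac{J_1(0)+J_1(2a)e^{-2az}}{|U'(a)|},\qquad \Phi_1(z)=\frac{J_1(0)-J_1(2a)e^{-2az}}{|U'(a)|}.
$$

This is (2.4), and $|U'(a)|=J_1(0)-J_1(2a)-I'(a)$ by (3.2). The modes are the breathing and sloshing modes of [6],

$$
J_1(x-a)e^{-z|x-a|}\pm J_1(x+a)e^{-z|x+a|}.
$$

Note that $\Phi_1(i(k+\pi/2a))=\Phi_0(ik)$. By (2.7), each breathing Hopf point gives a sloshing Hopf point with the same $\omega$ and $\tau_D$, after $1/c$ is increased by $\pi/(2a\omega)$. This explains why sloshing Hopf points can exist at low speed when there are none at $c=\infty$.

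#### 3.2.2. Pulses in higher dimensions

For $d\ge2$, rescale $\Sigma$ to the unit sphere. The operator defining the gains becomes

$$
Tq(x)=\int_{\mathbb S^{d-1}}\kappa(x\cdot\psi)\,q(\psi)\,d\psi,\qquad \kappa(t)=\frac{a^{d-1}J_d(r)e^{-zr}}{|U'(a)|},\quad r=a\sqrt{2-2t}.
$$

Formula (2.4) is therefore a case of the following lemma.

**Lemma 3.1.** *Let $d\ge2$ and let $\kappa:[-1,1]\to\mathbb C$ be continuous. The eigenvalues of $T$ on $C(\mathbb S^{d-1})$ are exactly*

$$
\mu_n=\int_{\mathbb S^{d-1}}\kappa(\psi_1)(\psi_1+i\psi_2)^n\,d\psi,\qquad n\ge0,
$$

*and $(\psi_1+i\psi_2)^n$ is an eigenfunction for $\mu_n$.*

*Proof.* The integral $\int\kappa(\psi_1)(\zeta\cdot\psi)^n\,d\psi$ is a homogeneous polynomial of degree $n$ in $\zeta\in\mathbb R^d$. It is invariant under orthogonal maps of $(\zeta_2,\dots,\zeta_d)$, so it is a polynomial in $\zeta_1$ and $\zeta_2^2+\dots+\zeta_d^2=\zeta\cdot\zeta-\zeta_1^2$. Rotating $e_1$ to any unit vector $x$, we get

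$$
\int\kappa(x\cdot\psi)(\zeta\cdot\psi)^n\,d\psi=\sum_{0\le j\le n/2}b_j\,(\zeta\cdot\zeta)^j(\zeta\cdot x)^{n-2j}, \tag{3.3}
$$

with constants $b_j$ independent of $x$ and $\zeta$.

Both sides are polynomials in $\zeta$, so (3.3) also holds for complex $\zeta$, with the bilinear dot product. Take $\zeta=e_1+ie_2$, for which $\zeta\cdot\zeta=0$. Then $(\psi_1+i\psi_2)^n$ is an eigenfunction with eigenvalue $b_0$, and setting $x=e_1$ gives $b_0=\mu_n$.

Conversely, let $Tq=\mu q$ with $q\ne0$. The moments $m_n(\zeta)=\int(\zeta\cdot x)^nq(x)\,dx$ cannot all vanish identically, since $\sum_n i^nm_n/n!$ is the Fourier transform of the nonzero measure $q\,dx$. Take the least $n$ with $m_n\not\equiv0$. Multiply (3.3) by $q(x)$ and integrate in $x$. The left side becomes $\mu\,m_n$, and on the right only $b_0m_n$ remains. Hence $\mu=\mu_n$. ∎

The reflection $\psi_2\mapsto-\psi_2$ shows that $\Phi_n(0)$ is real. This proves (ii) for pulses. The mode $n=0$ is radial (breathing), and the mode $n=1$ shifts the boundary sideways (sloshing). For $d=2$, formula (2.4) reads

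$$
\Phi_n(0)=\frac{2a}{|U'(a)|}\int_0^\pi J_2(2a\sin\vartheta)\cos(2n\vartheta)\,d\vartheta,
$$

which is the planar formula of [6, §3.2.2] with a missing factor $2$ restored.

#### 3.2.3. Narrow pulses

We use the following observation twice. Suppose that, as $a\to0$, the functions (3.1) converge uniformly with two derivatives to $Ce^{-r^2/b^2}$, where $C>0$. For small $a$ we then have $U'(0)=0$ and $U''<0$ on a fixed interval $[0,r_0]$, while beyond $r_0$ the function stays below $U(a)$ by a fixed amount. So $U$ is a pulse satisfying (H) with threshold $U(a)$, and $|U'(a)|\sim2Ca/b^2$.

*Proof of (v) for pulses.* Take an inverse Mexican hat and a Gaussian input,

$$
J_d(r)=\frac{e^{-r^2/4}-2e^{-r^2}}{|B_a|},\qquad I(r)=2e^{-r^2},\qquad\theta=U(a).
$$

The integral in (3.1) is now an average over a shrinking ball. Hence $U\to e^{-r^2/4}$ with two derivatives, and $|U'(a)|\sim a/2$. On the sphere,

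$$
|B_a|\,J_d(a\|e_1-\psi\|)=-1+\tfrac72a^2(1-\psi_1)+O(a^4).
$$

We have $a^{d-1}|\mathbb S^{d-1}|/|B_a|=d/a$, and $\psi_1^2$ has mean $1/d$. For $n\ge2$, the function $(\psi_1+i\psi_2)^n$ is bounded by $1$ and orthogonal to $1$ and $\psi_1$. Thus (2.4) gives

$$
\Phi_0(0)\sim-\frac{2d}{a^2},\qquad\Phi_1(0)\to-7,\qquad\Phi_n(0)=O(a^2)\ \text{ uniformly for }n\ge2.
$$

For small $a$, all gains are below $1$ and the first two are below $-1$. Part (iv) concludes the proof. ∎

The dependence on dimension noted in [6] follows in the same way. Let $c=\infty$, and fix $\theta>0$, $\sigma$ and a kernel with $J_d(0)<0$. Choose $I_0$ so that $U(a)=\theta$. As $a\to0$ we have $U\to\theta e^{-r^2/\sigma^2}$ with two derivatives. Since $J_d(r)=J_d(0)+O(r^2)$,

$$
\Phi_0(0)\sim\frac{|\mathbb S^{d-1}|\,\sigma^2J_d(0)}{2\theta}\,a^{d-2},\qquad\Phi_n(0)=O(a^d)\ \text{ uniformly for }n\ge1.
$$

By (2.8), the critical delay of these narrow pulses tends to $0$ if $d=1$ and stays bounded away from $0$ if $d=2$. If $d\ge3$, they are stable for every $\tau_D$.

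**Remark 3.2.** In [6, §3.2.2], the plane waves $e^{il\cdot\psi}$ are taken as eigenfunctions on the sphere. For small $l\ne0$, such a wave has nonzero integral against both $1$ and $l\cdot\psi$. The kernel is symmetric, so its eigenvalue would have to equal both $\Phi_0$ and $\Phi_1$. These differ in the example above. Formula (2.4) is the correct replacement.

## 4. Fronts and Their Transverse Modes

### 4.1. Single-crossing fronts

Integrating $J_d$ in the transverse variables gives $J_1$, so

$$
V(x_1)=\int_{x_1}^\infty J_1(r)\,dr+I(x_1).
$$

The threshold condition is $2\theta=w_e-w_i+I_0$, and (H) requires $|V'(0)|=J_1(0)+sI_0/4>0$.

#### 4.1.1. Fronts on the line

For $d=1$ the set $\Sigma$ is one point, and the only gain is

$$
\Psi=\frac{J_1(0)}{J_1(0)+sI_0/4}.
$$

It does not depend on $z$, so (iv) applies at every speed. Without input $\Psi=1$, and the front is stable for all delays, as claimed in (v). With input $\Psi<1$, and $\Psi<-1$ holds exactly when

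$$
-\frac{4J_1(0)}s<I_0<-\frac{8J_1(0)}s .
$$

In that range the front loses stability at $\tau_D=\tau_*(\Psi)$.

#### 4.1.2. Fronts in higher dimensions

On $\Sigma=\{0\}\times\mathbb R^{d-1}$, the operator $K_z$ is convolution with a rapidly decreasing even kernel whose Fourier transform is the smooth function (2.5). So $e^{i\ell\cdot\tilde y}$ is an eigenfunction with gain $\Psi_\ell(z)$, and this gain is real at $z=0$.

Conversely, let $q$ be a bounded eigenfunction with gain $\Phi$. Then $(\Phi-\Psi_\ell(z))\hat q=0$ as a distribution in $\ell$. Hence $\Phi=\Psi_\ell(z)$ at any point $\ell$ of the nonempty support of $\hat q$. This proves (ii) for these fronts.

*Proof of (v) for $d\ge2$.* Let $I_0=0$, $\eta_e=w_e/\sigma_e$ and $\eta_i=w_i/\sigma_i$. The Gaussian integral (2.5) gives

$$
\Psi_\ell(0)=\frac{\eta_e\,e^{-\sigma_e^2\|\ell\|^2/4}-\eta_i\,e^{-\sigma_i^2\|\ell\|^2/4}}{\eta_e-\eta_i}.
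$$

Suppose $\sigma_e>\sigma_i$ and $\eta_e>\eta_i>0$. Then $J_1>0$, so $V$ is a monotone front satisfying (H) for $\theta=(w_e-w_i)/2$. Moreover $\Psi_\ell(0)\le e^{-\sigma_e^2\|\ell\|^2/4}\le1$.

By (iv), the front is stable without delay, and a delay destabilizes the mode $\ell$ exactly when $\Psi_\ell(0)<-1$. For fixed $\ell\ne0$ and $\eta_i\uparrow\eta_e$, the numerator has a negative limit, so $\Psi_\ell(0)\to-\infty$. ∎

### 4.2. Three-crossing fronts

Here the profile is

$$
V(x)=\int_{x-a}^xJ_1(r)\,dr+\int_{x+a}^\infty J_1(r)\,dr+I(x),
$$

and $V(x)+V(-x)=w_e-w_i+I_0$. The conditions $V(0)=V(\pm a)=\theta$ therefore reduce to

$$
2\theta=w_e-w_i+I_0,\qquad\int_a^{2a}J_1(r)\,dr=I(a)-I(0).
$$

Since $V'$ is even, $m$ gives the masses $\gamma_1,\gamma_2,\gamma_1$ to the points $-a,0,a$, and $K_z$ preserves parity. It multiplies the odd function by $\gamma_1(j_0-j_{2a})$. On even functions it acts on $(q(a),q(0))$ by the matrix (2.6). The off-diagonal entries of $M(0)$ have a nonnegative product, so its eigenvalues are real. This completes the proof of (ii), and of Theorem 2.1. ∎

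The quadratic relation of [6, §4.2] is the characteristic equation of $M(z)$. For $I_0=0$ and $c=\infty$, its roots can be read off directly. In that case $V'(x)=J_1(x)-J_1(x-a)-J_1(x+a)$, so

$$
\gamma_1^{-1}=J_1(0)+J_1(2a)-J_1(a),\qquad\gamma_2^{-1}=J_1(0)-2J_1(a),
$$

and therefore

$$
M(0)=\mathrm{Id}+J_1(a)\begin{pmatrix}1\\2\end{pmatrix}\begin{pmatrix}\gamma_1&\gamma_2\end{pmatrix}.
$$

The even gains are $1$, which reflects translation invariance, and $1+(\gamma_1+2\gamma_2)J_1(a)$. The odd gain is below $-1$ exactly when $2J_1(0)<J_1(a)$, which is the condition found in [6].

## 5. Discussion

The geometry of the pattern enters the stability problem only through its gains, and the speed enters only through $z=\lambda/c$. Once the gains are known, (2.3) gives every characteristic equation and (2.7) gives every Hopf curve. Parts (i)–(iv) use the Gaussian form of $J_d$ only through its smoothness and its decay faster than every exponential.

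Two questions remain outside the theorem, as they do outside the analysis of [6]. At finite speed we locate all purely imaginary eigenvalues, but we do not decide in general which Hopf curve bounds the stable region. We also do not address the existence or stability of the nonlinear breathers and sloshers seen in the simulations of [6].
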